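# An order barrier for flow map distillation: How the training weight sets the rate of multistep sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-time flow map can be applied in any number of steps, and more steps are expected to give better samples. We ask at what rate: what is the order of a trained flow map as a numerical integrator? We show that when the network cannot represent the flow exactly, the answer is set by the time weight in the loss. Consider a student with nonzero Eulerian distillation loss that is stationary with respect to a time-dependent scalar gain on its output. With the uniform weight, its global Wasserstein error stays above a constant multiple of the loss however small the steps are. With an integrable weight it is asymptotically worse than Euler's method, and with the weight $(t-s)^{-\alpha}$ its order is at most $\alpha$. The order bound extends to the Lagrangian loss for linear teachers, and for nonlinear teachers under an explicit nondegeneracy condition. The barrier is sharp: a student that is also stationary with respect to blending with a solver of order $p>\alpha$ has order exactly $\alpha$. On anisotropic Gaussian data, training a scalar gain on top of Euler's method with a constant weight makes the sampler converge to the wrong distribution.

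## 1 Introduction

Diffusion models, flow matching and stochastic interpolants generate data by solving an ordinary differential equation (ODE) [2–4]. Consistency models replace the solver by a single network evaluation [5]. Boffi, Albergo and Vanden-Eijnden [1] organized these methods around the two-time flow map $X_{s,t}$, which they distill from a teacher velocity by minimizing a Lagrangian or an Eulerian residual against an integrable weight $w_{s,t}$. A main reason to learn two times is that the map becomes an integrator whose number of steps can be chosen after training.

The exact map has no error at any step size, so this choice matters only for imperfect students. For them it is natural to expect convergence, because short jumps are easy to represent even when long ones are not. The CIFAR-10 results in [1, Table 1] are less encouraging. Going from two to four steps improves the FID of the directly discretized teacher from 112.42 to 34.84. The Eulerian student improves only from 48.32 to 44.35, and is overtaken.

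We show that the expectation of convergence is false at stationary points of the loss. Our contributions are the following.

- **An order barrier.** Errors on long jumps bias the short jumps, and for the Eulerian loss these biases have a sign and accumulate. An inexact student that is stationary in its output gain has order at most $\alpha$ for the weight $(t-s)^{-\alpha}$. It does not reach first order for an integrable weight (Theorem 3.6 and its corollaries).
- **A matching upper bound.** For both losses, stationarity under blending with a solver of order $p$ gives order $\min(\alpha,p)$, up to a logarithm when $\alpha=p$ (Theorem 3.9). Neither bound restricts the rest of the architecture beyond Lipschitz regularity.
- **Two remedies.** Dividing the residual by $t-s$ is enough to retain first order. Stopping the gradient through the whole residual retains order $p$ for every weight (Proposition 3.11).
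- **Explicit realizations.** We verify the hypotheses for global minimizers over linear readouts, and compute the leading error for Gaussian data (Section 4).

## 2 Related Work

**Flow maps and their error bounds.** Two-time maps appear in [1, 6] and underlie self-distillation [7], MeanFlow [8] and Align Your Flow [9]. The Wasserstein bounds of [1, 7] control the one-step error by the residual, and [10] propagates local errors along a grid. These are upper bounds in terms of a given residual. They do not determine how training distributes that residual between short and long jumps.

**Stationary points.** The closest works are those of Shen et al. [12] and Nath et al. [13]. They prove convergence of stop-gradient training to the true flow map in function space, where the question of order does not arise. Kim et al. [14], following an observation in [1], show that using the conditional velocity in the Eulerian loss shifts its stationary points. Our bias has a different source. It occurs with the exact teacher velocity, for losses whose unconstrained minimizer is correct.

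**Multistep sampling and learned solvers.** Sabour et al. [9] construct nearly exact consistency models whose samples deteriorate under repeated denoising and renoising, and propose flow maps as the remedy. Error bounds for such samplers are given in [11]. Our results concern deterministic flow maps, and apply to every stationary student. Hypersolvers [15] and bespoke solvers [16] build consistency into the parameterization. We borrow the term *order barrier* from the theory of linear multistep methods [17]. To our knowledge, no such barrier was known for a training objective.

**Residual minimization.** Least-squares discretizations of transport equations are known to be diffusive [19], and the contrast between residual minimization and semi-gradient fixed points is familiar in reinforcement learning [20]. Weights that favor early times are used for physics-informed networks [21]. Our proofs use three classical devices: testing an Euler–Lagrange equation against its own solution, a Kato-type inequality for the norm of a solution [23], and the passage from local to global error [18].

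## 3 The Order of a Learned Flow Map

Proofs for this section are in Appendix A.

### 3.1 Probability flows and global error

The teacher is the ODE $\dot x_t=b_t(x_t)$ on $[0,1]$, with $x_0\sim\rho_0$ and $\rho_t=\operatorname{Law}(x_t)$. If $b$ is the velocity of a stochastic interpolant $I_t$, then $\rho_t=\operatorname{Law}(I_t)$ [4]. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $H=L^2(\rho_0;\mathbb R^d)$.

The student is trained on a strip $0\le t-s\le h_0$, where $h_0=1$ gives all forward jumps. As in [1], it has the form
$$\hat X_{s,t}(x)=x+(t-s)\,v_{s,t}(x).$$

**Assumption 3.1.** *We have $\|x_0\|<\infty$. The field $b$ is continuous and $C^1$ in $x$, and $v$ is jointly measurable. Each $b_t$ and $v_{s,t}$ is $K$-Lipschitz and has norm at most $K$ at the origin.*

We set $M=e^K(1+\|x_0\|)$. On a grid $0=t_0<\dots<t_n\le1$, the sampler is $\hat x_0=x_0$, $\hat x_{k+1}=\hat X_{t_k,t_{k+1}}(\hat x_k)$.

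**Definition 3.2 (Global error and order).** *For $h\le h_0$, let $\mathcal E(h)$ be the supremum of $W_2(\operatorname{Law}(\hat x_n),\rho_{t_n})$ over grids whose steps are at most $h$. Let $\mathcal E_1(h)$ be the same supremum restricted to $t_n=1$. The student has order $\gamma$ if $\mathcal E(h)=O(h^\gamma)$, and order exactly $\gamma$ if also $\liminf_{h\to0}h^{-\gamma}\mathcal E(h)>0$.*

Order exactly zero means that the integrator does not converge. Since we measure error in distribution, our lower bounds also apply to the mean-square error of trajectories. For convergent students, it makes no difference whether intermediate times are included.

**Lemma 3.3 (Final-time error).** *If $\mathcal E(h)\to0$ as $h\to0$, then $e^{-2K}\mathcal E(h)\le\mathcal E_1(h)\le\mathcal E(h)$ for all $h\le h_0$.*

### 3.2 The distillation losses in a common form

The two losses of [1] are
$$\mathcal L_{\mathsf{EMD}}=\iint w_{s,t}\,\mathbb E\big|(\partial_s+b_s\cdot\nabla)\hat X_{s,t}(x_s)\big|^2\,ds\,dt,$$
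$$\mathcal L_{\mathsf{LMD}}=\iint w_{s,t}\,\mathbb E\big|\partial_t\hat X_{s,t}(x_s)-b_t(\hat X_{s,t}(x_s))\big|^2\,ds\,dt.$$
Each differentiates in one time and holds the other fixed. We call the fixed time the *anchor* $a$, and $u=t-s\in[0,T_a]$ the *lag*. For each anchor, the student defines a curve $Y_a(u)=\hat X_{s,t}(x_s)$ in $H$, with $Y_a(0)=x_a$. With primes denoting derivatives in $u$, both losses become
$$\mathcal L=\int_0^1\!\!\int_0^{T_a}w\,\|R\|^2\,du\,da,\qquad R=Y'-f(Y).\tag{3.1}$$
Perturbing $Y$ in a direction $V$ changes the loss at the rate $2D[V]$, where
$$D[V]=\int_0^1D_a[V]\,da,\qquad D_a[V]=\int_0^{T_a}w\,\langle R,\,V'-BV\rangle\,du.\tag{3.2}$$
The ingredients are as follows.

| Loss | $(s,t)$ | $T_a$ | $f$ | $B$ |
|---|---|---|---|---|
| Eulerian | $(a-u,a)$ | $\min(a,h_0)$ | $0$ | $0$ |
| Lagrangian | $(a,a+u)$ | $\min(1-a,h_0)$ | $b_t$ | $\nabla b_t(Y)$ |
| Lagrangian, teacher detached | $(a,a+u)$ | $\min(1-a,h_0)$ | $b_t$ | $0$ |

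The last row is the stop-gradient placement of [7], for which $D$ is the semi-gradient. By the *quadratic case* we mean the first row with any teacher, or the second row with a teacher that is linear in $x$. In this case $f(Y)=BY$.

**Assumption 3.4.** *The curves $Y_a$ are Lipschitz in $u$, uniformly in $a$. On the strip, $w$ is bounded below by a positive constant, and is bounded above on $\{u\ge h\}$ for every $h>0$.*

Assumptions 3.1 and 3.4 are in force throughout. We say that $w$ has *degree* $\alpha\ge0$ if $\Lambda^{-1}\le u^\alpha w\le\Lambda$ on the strip for some $\Lambda$. The uniform and strip weights of [1] have degree zero.

**Definition 3.5 (Stationarity).** *The student is stationary along a family of Lipschitz curves $V$ if $D_a[\eta V]=0$ for every anchor $a$ and every scalar Lipschitz function $\eta(u)$ that vanishes near $u=0$.*

Stationarity along $Y$ says that replacing $\hat X_{s,t}$ by $(1+\varepsilon\eta_{s,t})\hat X_{s,t}$ has no first-order effect. This *gain* amounts to making the skip and output coefficients of the usual preconditioning [22] trainable. Because $\eta$ vanishes near the diagonal, the condition is unchanged if we add a flow matching term at $s=t$, or a loss on backward jumps. Stationarity at almost every anchor suffices for our lower bounds. It also suffices for the upper bounds if the student is continuous in $(s,t)$.

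### 3.3 The order barrier

The mechanism is simplest for the Eulerian loss. Let $\ell_a(u)=\int_u^{T_a}w\|R\|^2$ be the loss on jumps longer than $u$. Stationarity along $Y$ gives $w\langle Y',Y\rangle=-\ell_a(u)$ (see (A.1)), and hence
$$\mathbb E|x_t|^2-\mathbb E\big|\hat X_{t-h,t}(x_{t-h})\big|^2=2\int_0^h\frac{\ell_t(u)}{w_{t-u,t}}\,du.$$
Shrinking the output shrinks the residual on the long jumps. The boundary condition fixes the gain to one at lag zero, so the short jumps must supply the shrinkage. With $w=1$, a step of length $h$ loses second moment of about $2h\ell_t(0)$, and there are $1/h$ steps.

The next theorem shows that an accurate sampler cannot absorb these losses. Set
$$\kappa=\langle R,\,Y'-BY\rangle,$$
which equals $\|R\|^2$ in the quadratic case.

**Theorem 3.6 (Lower bound).** *Let $0<h\le h_0$ and let $J\subset[0,1]$ be an interval. Define*
$$\eta^h_a(u)=\int_0^u\frac{\mathbf 1\{h/2\le r\le h\}}{w_a(r)}\,dr$$
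*for $a\in J$ with $T_a\ge h$, and $\eta_a^h=0$ otherwise. For each of the three losses, every student satisfies*
$$\mathcal E(h)\ \ge\ \frac1{C_0h}\left|\iint w\,\eta^h\kappa\,du\,da-D[\eta^hY]\right|,\qquad C_0=2M(2+K)^2.\tag{3.3}$$

The term $D[\eta^hY]$ is half the training gradient of a single scalar parameter. At a given step size, the theorem therefore applies to finite networks and to approximate stationary points. Its proof uses only grids with $O(1/h)$ steps.

**Corollary 3.7 (Order barrier).** *In the quadratic case, suppose that the student is stationary along $Y$ and that $\mathcal L>0$. Let $\mathcal L_{\ge h}$ be the part of (3.1) with $u\ge h$, which increases to $\mathcal L$ as $h\to0$.*

1. *If $w$ has degree $\alpha$, then*
$$\mathcal E(h)\ge\frac{\mathcal L_{\ge h}}{2^{1+\alpha}\Lambda C_0}\,h^\alpha.$$
*In particular, $w=1$ gives $\lim_{h\to0}\mathcal E(h)\ge\mathcal L/(2C_0)$.*
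2. *If $w$ is integrable, then $\mathcal E(h)/h\to\infty$ as $h\to0$.*

With an integrable weight, a stationary student thus either has zero loss or is eventually worse than every first-order method. This holds even if the network can represent the teacher velocity exactly. Narrowing the strip can reduce $\mathcal L$, but does not change the order.

Outside the quadratic case $\kappa$ need not have a sign, and we obtain a conditional statement.

**Corollary 3.8 (General Lagrangian losses).** *Consider either Lagrangian loss, with any teacher and $w=u^{-\alpha}$. Suppose that the student is stationary along $Y$, that $w\kappa$ is integrable, and that $a\mapsto\int_0^{T_a}w\kappa\,du$ is not almost everywhere zero. Then $\liminf_{h\to0}h^{-\alpha}\mathcal E(h)>0$.*

### 3.4 Singular weights attain the barrier

A *reference solver of order* $p\ge1$ is a map $Z_{s,t}$ that satisfies the same assumptions as the student, and whose curves $Y^Z$ have residual
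$$\zeta=(Y^Z)'-f(Y^Z),\qquad\|\zeta_a(u)\|\le Au^p$$
for some $A>0$. Euler's method $Z_{s,t}(x)=x+(t-s)b_s(x)$ has $p=1$ when $b$ is $C^1$ and $\partial_tb$ has linear growth.

Stationarity along $Y-Y^Z$ says that the blend $\hat X+\varepsilon\eta(Z-\hat X)$ has no first-order effect. One can add this blend to any network as a trainable scalar function, at the cost of evaluating $Z$. It is already present in the linear models of Section 4.

**Theorem 3.9 (Upper bound).** *Consider any of the three losses, with any teacher and a weight of degree $\alpha$. If the student is stationary along $Y-Y^Z$, then*
$$\mathcal E(h)\le C\,\omega(h),\qquad\omega(h)=\begin{cases}h^{\min(\alpha,p)},&\alpha\ne p,\\ h^p\log(e/h),&\alpha=p.\end{cases}$$
*The same bound holds for $\|\hat x_n-x_{t_n}\|$ on every grid with steps at most $h$. The constant depends only on $K,M,A,p,\alpha$ and $\Lambda$.*

Stationarity is essential to this rate. For comparison, a uniform bound on $\ell_a(0)$ combined with Cauchy–Schwarz gives only $\mathcal E(h)=O(h^{(\alpha-1)/2})$.

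**Corollary 3.10 (Exact order).** *In the quadratic case, let $w$ have degree $\alpha<p$. A student that is stationary along both $Y$ and $Y-Y^Z$ either has zero loss or has order exactly $\alpha$. In the second case, if $\alpha>0$, then also $\mathcal E_1(h)\asymp h^\alpha$.*

This gives a design rule: a degree in $(p,2p+1)$ retains order $p$ and keeps the loss of $Z$ finite. For $p=1$ one can take $\alpha=2$, which means dividing the residual by $t-s$. A smooth student with $v_{t,t}=b_t$ has residual $O(t-s)$, so this division introduces no singularity.

### 3.5 Full gradients or stop-gradients?

The objectives of [8, 9] and the "slim" objectives of [12] detach the whole residual. Their semi-gradient in the direction $V$ is $\iint\tilde w\langle R,V\rangle$ for some weight $\tilde w>0$. It vanishes on all blends exactly when $\langle R,Y-Y^Z\rangle=0$ almost everywhere, a condition that involves no integral over longer jumps.

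**Proposition 3.11 (No barrier with a detached residual).** *If $\langle R,Y-Y^Z\rangle=0$ for every anchor and almost every lag, then $\mathcal E(h)\le Ch^p$, with $C$ independent of the weight.*

The placement of the stop-gradient can therefore change the order of the sampler even when the teacher is exact and the unconstrained solutions coincide.

## 4 Analytical Realizations

We now give models in which stationarity and regularity follow from minimization. We work in the quadratic case. Proofs are in Appendix B.

### 4.1 Linear readouts

Fix features $\phi^1_{s,t},\dots,\phi^m_{s,t}:\mathbb R^d\to\mathbb R^d$, where $\phi^1=Z$ is a reference solver of order $p$. The others may come from a frozen network. Assume, uniformly in the times, that:

- the features are Lipschitz in $x$ and bounded at the origin;
- the curves $\phi^j_{s,t}(x_s)$ are Lipschitz in the lag;
- the Gram matrix of these curves in $H$ is bounded below by a positive multiple of the identity.

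The student is $\hat X_{s,t}=\sum_j\theta^j_a(u)\phi^j_{s,t}$, where $\theta_a$ is absolutely continuous and $\theta_a(0)=e_1$.

**Proposition 4.1 (Global minimizers).** *Let $w$ have degree $\alpha<2p+1$. At each anchor, the loss $\ell_a(0)$ has a unique minimizer $\theta_a$. The resulting student satisfies Assumptions 3.1 and 3.4 after enlarging $K$, and is stationary along $Y$ and $Y-Y^Z$. In particular, if $\alpha<p$ and the minimal loss is positive, its order is exactly $\alpha$.*

The class contains a solver of order $p$, yet global minimization selects one of lower order.

### 4.2 Gaussian data

With one feature, the student is a classical solver with a trained gain, $\hat X_{s,t}=c_a(u)Z_{s,t}$.

**Proposition 4.2 (Leading error).** *In Proposition 4.1, take $m=1$ and $w=u^{-\alpha}$ with $\alpha<p$. Suppose that $Y^Z$ and $\zeta$ are continuous in $(a,u)$. Then $\lambda_a=\ell_a(0)/\|x_a\|^2$ is continuous and, uniformly in $a$,*
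$$c_a(h)=1-\frac{h^{1+\alpha}}{1+\alpha}\big(\lambda_a+o(1)\big).\tag{4.1}$$
*If $Z$ is linear in $x$, the sampler with $N$ equal steps satisfies*
$$\|\hat x_N-\gamma_Nx_1\|=O(N^{-p}),\qquad\log\gamma_N=-\frac{\bar\lambda+o(1)}{1+\alpha}\,N^{-\alpha},\qquad\bar\lambda=\int_0^1\lambda_a\,da.\tag{4.2}$$
*Consequently $W_2(\operatorname{Law}(\hat x_N),\rho_1)=|1-\gamma_N|\,\|x_1\|+O(N^{-p})$.*

Equation (4.1) says that training adds the friction term $-h^\alpha\lambda_tx/(1+\alpha)$ to the teacher. Since $\bar\lambda$ is comparable to $\mathcal L$, the final error in this example has the same linear dependence on a small loss as Corollary 3.7.

For a concrete case, take the linear interpolant between independent samples of $\mathsf N(0,\mathrm{Id})$ and $\mathsf N(0,\Sigma)$, where $\Sigma\succ0$ is not a multiple of the identity. Let $Z$ be Euler's method and let $h_0<1$. Along an eigenvector of $\Sigma$ with eigenvalue $\nu$, put $\sigma_t^2=(1-t)^2+t^2\nu$. The exact map and the Euler step multiply by
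$$\frac{\sigma_t}{\sigma_s}\qquad\text{and}\qquad\frac{(1-s)(1-t)+st\nu}{\sigma_s^2},$$
respectively. The second factor is bounded below on the strip, so the Gram condition holds. At $s=0$ its ratio to the first is $(1-t)/\sigma_t$, which depends on $\nu$. No scalar gain makes this step exact, so $\lambda_a>0$ at some anchor, and $\bar\lambda>0$ by continuity.

With $w=1$ on the strip, both the Eulerian and the Lagrangian loss therefore give
$$\operatorname{Law}(\hat x_N)\longrightarrow\mathsf N\big(0,e^{-2\bar\lambda}\Sigma\big)\ne\mathsf N(0,\Sigma),$$
each with its own $\bar\lambda$. Before training, the same sampler converged to the target.

## 5 Conclusion

For a flow map trained by residual minimization, the behavior of the weight near the diagonal acts as an order condition. Constant weights give order zero, and weights of degree $\alpha$ give order $\alpha$ when the model can blend with a solver of higher order. Singular weights or fully detached residuals restore the trade between steps and accuracy.

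The results concern population losses under the teacher's marginals, and do not say how quickly training reaches stationarity. They are compatible with the plateau reported in [1], but we have not tested whether they explain it. For nonlinear teachers the Lagrangian lower bound is conditional. At degree zero our general lower bound includes intermediate times, and we prove failure at the final time only in the setting of Section 4.2. The order obtained from the direct flow map matching loss of [1] remains open.

## References

[1] N. M. Boffi, M. S. Albergo, E. Vanden-Eijnden. Flow map matching with stochastic interpolants: A mathematical framework for consistency models. arXiv:2406.07507.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] Y. Lipman et al. Flow matching for generative modeling. ICLR, 2023.

[4] M. S. Albergo, N. M. Boffi, E. Vanden-Eijnden. Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.

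[5] Y. Song, P. Dhariwal, M. Chen, I. Sutskever. Consistency models. ICML, 2023.

[6] D. Kim et al. Consistency trajectory models: Learning probability flow ODE trajectory of diffusion. ICLR, 2024.

[7] N. M. Boffi, M. S. Albergo, E. Vanden-Eijnden. How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825.

[8] Z. Geng et al. Mean flows for one-step generative modeling. arXiv:2505.13447.

[9] A. Sabour, S. Fidler, K. Kreis. Align your flow: Scaling continuous-time flow map distillation. arXiv:2506.14603.

[10] Z. Li, C. Wan, B. Zhu. FlowMap-OPD: On-policy distillation for few-step flow-map generators. arXiv:2609.37851.

[11] A. Spagnoletti et al. Iterating consistency models: Stability, error bounds and noise schedules. arXiv:2610.03414.

[12] M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath. How I learned to stop worrying and love StopGrads. arXiv:2609.16222.

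[13] I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand. On the stability and convergence of flow map training. arXiv:2610.20674.

[14] Y. Kim, D. Kim, W. Kim, J. Park. Stabilizing consistency training: A flow map analysis and self-distillation. arXiv:2601.22679.

[15] M. Poli et al. Hypersolvers: Toward fast continuous-depth models. NeurIPS, 2020.

[16] N. Shaul et al. Bespoke solvers for generative flow models. ICLR, 2024.

[17] G. Dahlquist. A special stability problem for linear multistep methods. BIT 3, 1963.

[18] E. Hairer, S. P. Nørsett, G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.

[19] P. Bochev, M. Gunzburger. *Least-Squares Finite Element Methods*. Springer, 2009.

[20] B. Scherrer. Should one compute the temporal difference fix point or minimize the Bellman residual? ICML, 2010.

[21] S. Wang, S. Sankaran, P. Perdikaris. Respecting causality is all you need for training physics-informed neural networks. arXiv:2203.07404.

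[22] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.

[23] T. Kato. Schrödinger operators with singular potentials. Israel J. Math. 13, 1972.

## A Proofs for Section 3

Lipschitz curves in $H$ are differentiable almost everywhere and are the integrals of their derivatives. Identities involving derivatives are understood almost everywhere. We use three preliminary facts.

*Moments.* An exact or learned step of length $u$ multiplies $1+\|\cdot\|$ by at most $e^{Ku}$. Every random variable obtained from $x_0$ by consecutive steps of either kind therefore satisfies $1+\|\cdot\|\le M$.

*Integrated stationarity.* In Definition 3.5, take $\eta(u)=\int_0^u\chi$, with $\chi$ bounded and zero near the origin. Since $\chi$ is arbitrary, Fubini's theorem shows that stationarity along $V$ implies
$$w\langle R,V\rangle(u)=-\int_u^{T_a}w\,\langle R,V'-BV\rangle\,dr.\tag{A.1}$$

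*Local to global error.* Suppose that $\|\hat X_{s,t}(x_s)-x_t\|\le(t-s)\varepsilon$ whenever $t-s\le h$. On a grid with steps $u_k\le h$, the errors $E_k=\|\hat x_k-x_{t_k}\|$ satisfy $E_{k+1}\le(1+Ku_k)E_k+u_k\varepsilon$. Hence
$$\|\hat x_n-x_{t_n}\|\le e^K\varepsilon,\qquad\mathcal E(h)\le e^K\varepsilon.\tag{A.2}$$

### Proof of Lemma 3.3

Only the first inequality needs proof. Let $\hat\rho$ be the law produced at a time $t$ by a grid with steps at most $h$. Take $h'\le\min(h,1/(2K))$, and let $\hat\rho'$ be the law at time $t$ for a grid with steps at most $h'$. Let $S$ be a composition of student steps of length at most $h'$ from $t$ to $1$.

A step of length $u\le h'$ multiplies distances by at least $1-Ku\ge e^{-2Ku}$, so $S$ has an $e^{2K}$-Lipschitz inverse. Thus
$$\mathcal E_1(h)\ge W_2(S_\sharp\hat\rho,S_\sharp\hat\rho')-\mathcal E(h')\ge e^{-2K}\big(W_2(\hat\rho,\rho_t)-\mathcal E(h')\big)-\mathcal E(h').$$
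Let $h'\to0$ and take the supremum over the original grid. ∎

### Proof of Theorem 3.6

Write $\mathcal E=\mathcal E(h)$, and let $\Delta_{s,t}=\|x_t\|^2-\|\hat X_{s,t}(x_s)\|^2$ be the second moment lost in one step from the exact law.

**Step 1: accumulation.** We claim that for $\delta\le h$ and every interval $I\subset[0,1-\delta]$,
$$\Big|\int_I\Delta_{s,s+\delta}\,ds\Big|\le\delta M(2+K)^2\mathcal E.\tag{A.3}$$
Fix $\tau\in(0,\delta)$ and put $s_k=\tau+k\delta$. Let $\hat\rho_k$ be the law at time $s_k$ of the sampler on the grid $0,s_0,s_1,\dots$, so that $W_2(\hat\rho_k,\rho_{s_k})\le\mathcal E$. Define
$$g_k=\int|x|^2\,d(\rho_{s_k}-\hat\rho_k),\qquad\psi_k(x)=|\hat X_{s_k,s_{k+1}}(x)|^2-|x|^2.$$
Then $|g_k|\le2M\mathcal E$, and
$$g_{k+1}-g_k=\Delta_{s_k,s_{k+1}}+\int\psi_k\,d(\rho_{s_k}-\hat\rho_k).\tag{A.4}$$
Omitting the time indices, $\psi_k(x)=\delta\,v(x)\cdot(\hat X(x)+x)$. Therefore
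$$|\psi_k(x)-\psi_k(y)|\le\delta\,|x-y|\,\big(K|\hat X(x)+x|+(2+K)|v(y)|\big).$$
By Cauchy–Schwarz under an optimal coupling, the integral in (A.4) is at most $\delta KM(4+K)\mathcal E$ in absolute value.

The indices with $s_k\in I$ are consecutive, and there are at most $1/\delta$ of them. Summing (A.4) over these indices gives
$$\Big|\sum_{k:\,s_k\in I}\Delta_{s_k,s_{k+1}}\Big|\le\big(4+K(4+K)\big)M\mathcal E=M(2+K)^2\mathcal E.$$
Integrating over $\tau\in(0,\delta)$ proves (A.3).

**Step 2: variation of the gain.** Let $J_h=\{a\in J:T_a\ge h\}$, which is an interval. For these anchors $w(\eta^h)'=\mathbf 1_{[h/2,h]}$, so (3.2) gives
$$\iint w\eta^h\kappa-D[\eta^hY]=-\int_{J_h}\int_{h/2}^h\langle R,Y\rangle\,du\,da.\tag{A.5}$$
The exact flow map has curves $Y^*=x_t$, which satisfy $(Y^*)'=f(Y^*)$. In anchor and lag coordinates $\Delta_a(u)=\|Y^*\|^2-\|Y\|^2$. Differentiating gives
$$-\langle R,Y\rangle=\tfrac12\Delta_a'+\Gamma,\qquad\Gamma=\langle f(Y),Y\rangle-\langle f(Y^*),Y^*\rangle.$$
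The right-hand side of (A.5) therefore equals
$$\frac12\int_{J_h}\big(\Delta_a(h)-\Delta_a(h/2)\big)\,da+\int_{J_h}\int_{h/2}^h\Gamma\,du\,da.\tag{A.6}$$
By (A.3) with $\delta=h$ and $\delta=h/2$, the first term is at most $\frac34hM(2+K)^2\mathcal E$ in absolute value.

**Step 3: the remainder.** For the Eulerian loss, $\Gamma=0$. For the Lagrangian losses, $\Gamma$ is the difference between the integrals of $x\cdot b_t(x)$ under $(\hat X_{s,t})_\sharp\rho_s$ and under $\rho_t$. Hence
$$|\Gamma|\le2KM\,W_2\big((\hat X_{s,t})_\sharp\rho_s,\rho_t\big).$$
Let $\hat\rho$ be the sampler's law at time $s$ on a grid with steps at most $h$. Since $t-s\le h$, we may append the step from $s$ to $t$. The triangle inequality through $(\hat X_{s,t})_\sharp\hat\rho$ then bounds the last distance by $(1+K)\mathcal E+\mathcal E$.

The second term of (A.6) is thus at most $hKM(2+K)\mathcal E$ in absolute value. The two bounds sum to at most $C_0h\mathcal E$, which proves (3.3). ∎

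### Proof of Corollary 3.7

Take $J=[0,1]$. We have $D[\eta^hY]=0$ and $\kappa=\|R\|^2\ge0$, so we may restrict the integral in (3.3) to $u\ge h$. If $w$ has degree $\alpha$, then $\eta^h\ge\Lambda^{-1}(h/2)^{1+\alpha}$ on this set. This proves the first claim.

For the second, Cauchy–Schwarz gives, for $u\ge h$,
$$\frac{\eta^h_a(u)}{h^2}\ge\Big(4\int_{h/2}^hw_a(r)\,dr\Big)^{-1}.$$
If $w$ is integrable, the right-hand side tends to infinity for almost every $a$. Since $w\|R\|^2>0$ on a set of positive measure, Fatou's lemma and (3.3) give $\mathcal E(h)/h\to\infty$. ∎

### Proof of Corollary 3.8

Choose an interval $J$ with $\int_J\int_0^{T_a}w\kappa\,du\,da\ne0$, and let $c_\alpha=\int_{1/2}^1r^\alpha dr$. The functions $h^{-1-\alpha}\eta^h$ are bounded by $c_\alpha$ and converge almost everywhere to $c_\alpha\mathbf 1_J(a)$. The claim follows from (3.3) and dominated convergence. ∎

### Proof of Theorem 3.9

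Fix an anchor and write $T=T_a$. Put $U=Y-Y^Z$ and $G=f(Y)-f(Y^Z)$. Then
$$U(0)=0,\qquad U'=R-\zeta+G,\qquad\|G\|\le K\|U\|,\qquad\|BU\|\le K\|U\|.$$
By (A.1), $F=w\langle R,U\rangle$ has a representative that is locally Lipschitz on $(0,T]$, with
$$F(T)=0,\qquad F'=w\langle R,U'-BU\rangle.$$

**Step 1: regularizing the norm.** To avoid dividing by $\|U\|$, we work in $H\oplus\mathbb R$ and set
$$\bar U=\Big(U,\ \frac{Au^{p+1}}{p+1}\Big),\qquad\bar\zeta=(\zeta,-Au^p).$$
Extend $R$, $G$ and $BU$ by zero in the last coordinate. Then $\bar U'=R-\bar\zeta+G$ and $\|\bar\zeta\|\le\sqrt2Au^p$. For $u>0$, define
$$y=\|\bar U\|\ge\frac{Au^{p+1}}{p+1},\qquad\xi=\frac{\bar U}{y},\qquad q=\frac Fy=w\langle R,\xi\rangle.$$
Since $y'=\langle\xi,\bar U'\rangle$, we have
$$y'\le\frac qw+Ky+\sqrt2Au^p.\tag{A.7}$$

**Step 2: a one-sided bound on $q$.** Let $P$ be the orthogonal projection onto $\xi^\perp$, and let $\beta=\langle\xi,BU\rangle/y$, so that $|\beta|\le K$. The quotient rule gives
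$$\begin{aligned}q'&=\frac wy\Big(\langle R,\bar U'-BU\rangle-\langle R,\xi\rangle\langle\xi,\bar U'\rangle\Big)\\&=\frac wy\Big(\|PR\|^2-\langle PR,\ \bar\zeta-G+BU\rangle\Big)-\beta q.\end{aligned}$$
Completing the square eliminates the unknown residual:
$$q'+\beta q\ \ge\ -\frac w{4y}\|\bar\zeta-G+BU\|^2\ \ge\ -\frac w{2y}\big(2A^2u^{2p}+4K^2y^2\big)\ \ge\ -w\big((p+1)Au^{p-1}+2K^2y\big).$$
Using an integrating factor and $q(T)=0$, we obtain
$$q(u)\le e^K\int_u^Tw(r)\big((p+1)Ar^{p-1}+2K^2y(r)\big)\,dr.$$
We have $w(r)/w(u)\le\Lambda^2(u/r)^\alpha$ and $u^p+u^\alpha\int_u^1r^{p-1-\alpha}dr\le C\omega(u)$. Substituting into (A.7) yields
$$y'(u)\le Ky(u)+C\omega(u)+C\int_u^T\Big(\frac ur\Big)^\alpha y(r)\,dr.\tag{A.8}$$

**Step 3: bootstrap.** Assumption 3.1 gives $\|U\|\le2KMu$, so $y(u)\le Cu^{1+\gamma}$ holds with $\gamma=0$. Suppose it holds for some $\gamma\ge0$, and let $\tilde\gamma=\min(\alpha,p,\gamma+1)$. For $u\le r\le1$,
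$$(u/r)^\alpha r^{1+\gamma}\le(u/r)^{\tilde\gamma}r^{1+\gamma}\le u^{\tilde\gamma}.$$
The integral in (A.8) is therefore at most $Cu^{\tilde\gamma}$. Since $y(0)=0$ and $\omega$ is nondecreasing on $(0,1]$, Grönwall's inequality gives
$$y(u)\le Cu\big(\omega(u)+u^{\tilde\gamma}\big).$$
If $\tilde\gamma=\min(\alpha,p)$, this says $y(u)\le Cu\,\omega(u)$. Otherwise $\tilde\gamma=\gamma+1<\min(\alpha,p)$, so $y(u)\le Cu^{1+\tilde\gamma}$, and we repeat the argument with $\tilde\gamma$ in place of $\gamma$. The process ends after at most $\lceil p\rceil$ rounds.

Finally, $\|(Y^Z-Y^*)'\|\le K\|Y^Z-Y^*\|+Au^p$, so $\|Y^Z-Y^*\|\le e^KAu^{p+1}$. Hence $\|Y-Y^*\|\le Cu\,\omega(u)$, uniformly in the anchor, and (A.2) completes the proof. ∎

### Proofs of Corollary 3.10 and Proposition 3.11

The corollary combines Corollary 3.7, Theorem 3.9 and Lemma 3.3.

For the proposition, note that (A.7) holds with $q=w\langle R,\xi\rangle$ without any stationarity assumption. The hypothesis says that $q=0$. Grönwall's inequality gives $y(u)\le Cu^{p+1}$, and we conclude as in the last paragraph of the previous proof. ∎

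## B Proofs for Section 4

### Proof of Proposition 4.1

Fix an anchor. All constants below are independent of it. Let $\Phi(u):\mathbb R^m\to H$ have the feature curves as its columns, and put $\Psi=\Phi'-B\Phi$. Both operators are bounded, and $\Psi e_1=\zeta$. With $\vartheta=\theta-e_1$, the residual is
$$R=\Phi\theta'+\Psi\theta=\zeta+L\vartheta,\qquad L\vartheta=\Phi\vartheta'+\Psi\vartheta.$$
Since $\alpha<2p+1$, we have $\int w\|\zeta\|^2\le C$.

*Existence and uniqueness.* Let $\mathcal H$ be the Hilbert space of absolutely continuous $\vartheta$ with $\vartheta(0)=0$ and $\|\vartheta\|_{\mathcal H}^2=\int w|\vartheta'|^2<\infty$. Cauchy–Schwarz gives $|\vartheta(u)|\le Cu^{(1+\alpha)/2}\|\vartheta\|_{\mathcal H}$, so $L:\mathcal H\to L^2(w;H)$ is bounded.

Conversely, the Gram condition gives $|\vartheta'|\le C(\|L\vartheta\|+|\vartheta|)$. By Grönwall's inequality,
$$|\vartheta(u)|\le C\int_0^u\|L\vartheta\|\,dr\le Cu^{(1+\alpha)/2}\|L\vartheta\|_{L^2(w;H)},$$
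and therefore $\|\vartheta\|_{\mathcal H}\le C\|L\vartheta\|_{L^2(w;H)}$. Thus every competitor with finite loss lies in $\mathcal H$, and $L$ is injective with closed range. The projection theorem gives a unique minimizer. It is measurable in $a$, as a limit of finite-dimensional least-squares solutions. Comparison with $\vartheta=0$ shows that $\ell_a(0)\le C$ and $|\theta|\le C$.

*Regularity.* Applying (A.1) to each feature gives
$$w\,\Phi^*R(u)=-\int_u^{T_a}w\,\Psi^*R\,dr.$$
Since $w(r)\le\Lambda^2w(u)$ for $r\ge u$, we get $|\Phi^*R|\le C\int\|R\|\le C$. The identity $\Phi^*\Phi\,\theta'=\Phi^*R-\Phi^*\Psi\theta$ then gives $|\theta'|\le C$.

The curves $Y$ are therefore uniformly Lipschitz. Moreover,
$$v_{s,t}(x)=\frac{Z_{s,t}(x)-x}{u}+\sum_j\frac{\vartheta^j(u)}{u}\,\phi^j_{s,t}(x)$$
satisfies Assumption 3.1 with a larger $K$. The perturbations $\eta Y$ and $\eta(Y-Y^Z)$ correspond to the admissible variations $\eta\theta$ and $\eta\vartheta$, so the student is stationary along both. Corollary 3.10 gives the last claim. ∎

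### Proof of Proposition 4.2

*Expansion of the gain.* Here $Y=cY^Z$ and $R=c'Y^Z+c\zeta$. Equation (A.1) with $V=Y$ reads
$$c\,c'\|Y^Z\|^2+c^2\langle\zeta,Y^Z\rangle=-u^\alpha\ell_a(u).$$
By the previous proof, $c$ is uniformly Lipschitz and $\ell_a(0)$ is uniformly bounded. Hence $c\|Y^Z\|^2=\|x_a\|^2+O(u)$, where $\|x_a\|$ is bounded below by the Gram condition. For small $u$, it follows that
$$c'(u)=-u^\alpha\Big(\frac{\ell_a(u)}{\|x_a\|^2}+O(u)+O(u^{p-\alpha})\Big).$$
In particular $|c'|\le Cu^\alpha$ and $\|R\|\le Cu^\alpha$ on $[0,T_a]$, so $\ell_a(0)-\ell_a(u)=O(u^{1+\alpha})$. Integration gives (4.1).

*Continuity.* Extend $c_a$ by a constant beyond $T_a$ and use it as a competitor at a nearby anchor $\tilde a$. Its loss there is
$$\int_0^{T_{\tilde a}}u^\alpha\big\|u^{-\alpha}c_a'\,Y^Z_{\tilde a}+c_a\,u^{-\alpha}\zeta_{\tilde a}\big\|^2\,du.$$
The coefficients $u^{-\alpha}c_a'$ and $c_a$ are uniformly bounded. Because $\alpha<p$, both $Y^Z$ and $u^{-\alpha}\zeta$ are uniformly continuous on the closed strip. Also $|T_a-T_{\tilde a}|\le|a-\tilde a|$. Hence $\ell_{\tilde a}(0)\le\ell_a(0)+o(1)$, uniformly as $|a-\tilde a|\to0$. Exchanging the anchors shows that $\lambda$ is continuous.

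*The sampler.* If $Z$ is linear, the gains factor out of the composition. Thus $\hat x_N=\gamma_Nz_N$, where $z_N$ is the output of the reference solver and $\gamma_N=\prod_kc_{a_k}(1/N)$ is the product over the anchors of the $N$ steps. By (4.1), $-(1+\alpha)N^\alpha\log\gamma_N$ is a Riemann sum for $\bar\lambda$ up to $o(1)$. By (A.2), $\|z_N-x_1\|=O(N^{-p})$. This proves (4.2).

Finally, $W_2(\operatorname{Law}(\gamma x_1),\rho_1)=|1-\gamma|\,\|x_1\|$ for $\gamma>0$. The coupling $(\gamma x_1,x_1)$ gives the upper bound, and comparing $L^2$ norms gives the lower bound. ∎
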